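# Index-Normality and the Stability of Lagrange Multipliers and Exact Penalties under $C^2$ Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study systems of finitely many $C^2$ equality and inequality constraints in $\Re^n$, together with a closed abstract set constraint. We ask which systems retain Lagrange multipliers and exact penalties when the constraint functions are slightly perturbed in the $C^2$ norm. The answer is strictly weaker than the Mangasarian-Fromovitz condition. Suppose there is no abstract set constraint and at most $n$ constraints are active. Then each of the two properties holds for all nearby systems, at all nearby feasible points, if and only if an eigenvalue test is passed: on the null space of the active gradients, the Hessian of every abnormal Lagrangian must have at least as many negative eigenvalues as the rank deficiency of these gradients. Exactness refers here to $C^2$ costs, and it does not require a Lipschitz error bound.

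We extend the test, which we call index-normality, to an arbitrary closed abstract set. It is then necessary and sufficient for nearby systems to remain feasible and satisfy a uniform exact penalty inequality. For a feasible system with a compact abstract set, index-normality of all feasible points is equivalent to local Lipschitz dependence of the optimal values of $C^2$ costs on the constraints. For a polyhedral abstract set, we also characterize stable existence of multipliers with no limit on the number of constraints.

## 1. INTRODUCTION

The subject of this paper is the problem

$$\text{minimize } f(x)\qquad\text{subject to } x\in C(G), \tag{1.1}$$

where

$$C(G)=\{x\in X\mid h_1(x)=\cdots=h_m(x)=0,\ \ g_1(x)\le0,\ldots,g_r(x)\le 0\}. \tag{1.2}$$

Here $X\subset\Re^n$ is closed, and $G=(h_1,\ldots,h_m,g_1,\ldots,g_r)$ is a *system* of $s=m+r$ constraint functions. All functions are twice continuously differentiable ($C^2$) on $\Re^n$ unless we say otherwise. A prime stands for transposition, $|\cdot|$ is the Euclidean norm, and $\nabla G(x)$ is the $n\times s$ matrix of constraint gradients.

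We write the constraints as $G(x)\in D$, where $D=\{0\}^m\times(-\infty,0]^r$ has polar cone $D^*=\Re^m\times[0,\infty)^r$. With $g_j^+=\max\{0,g_j\}$, the violation vector and the penalty term are

$$G^+=(h_1,\ldots,h_m,g_1^+,\ldots,g_r^+),\qquad P_G(x)=|G^+(x)|=\operatorname{dist}(G(x),D).$$

We follow the terminology of Bertsekas and Ozdaglar [BeO02]. The tangent cone of $X$ is $T_X(x)$. The normal cone $N_X(x)$ consists of the limits of vectors $z^k\in T_X(x^k)^*$ with $x^k\to x$ in $X$. An *R-multiplier* for $f$ at a feasible point $x$ is a vector $\nu\in D^*$ such that

$$-\big(\nabla f(x)+\nabla G(x)\nu\big)\in N_X(x),\qquad \nu'G(x)=0.$$

When $N_X(x)=T_X(x)^*$, for instance when $X$ is convex, this is an ordinary Lagrange multiplier.

The system *admits an exact penalty for $C^2$ costs* at a feasible point $x$ if, whenever a $C^2$ function $f$ has a local minimum over $C(G)$ at $x$, the function $f+cP_G$ has a local minimum over $X$ at $x$ for some $c>0$. Since all norms on $\Re^s$ are equivalent, the usual $\ell_1$ penalty gives the same notion. By Prop. 5 of [BeO02], an R-multiplier exists at every feasible local minimum of $f+cP_G$ over $X$.

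Bertsekas and Ozdaglar organized the constraint qualifications around admittance of multipliers and admittance of an exact penalty. They linked the two through pseudonormality and quasinormality. Later work has placed these conditions within the theory of error bounds. For $X=\Re^n$, quasinormality implies the local error bound $\operatorname{dist}(x,C(G))\le\kappa P_G(x)$ [MiT11], and a relaxed form of quasinormality is equivalent to this bound [AHP25]. At the other end of the scale, Guignard's condition is necessary and sufficient for admittance of multipliers [GoT71]. However, it involves the tangent cone of $C(G)$ and provides no test on the derivatives of $G$.

None of these conditions need survive a small error in the data. The system $x_1=0$, $x_1=0$ in $\Re^2$ satisfies all of them. Yet for $\epsilon\neq0$ the system $x_1=0$, $x_1+\epsilon x_2^2=0$ has no multiplier for the cost $x_2$ at its only feasible point. We therefore ask for the weakest constraint qualification that does survive such errors.

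To make the question precise, fix $x^*\in C(G)$ and a closed ball $B$ centered at $x^*$. We discard the inequalities that are inactive at $x^*$, taking $B$ so small that they hold strictly on it. *Thus $G(x^*)=0$, and $s$ is the number of active constraints, including the equalities.* Define

$$\|f\|=\max_{x\in B}\big(|f(x)|+|\nabla f(x)|+|\nabla^2f(x)|\big),\qquad \|G\|=\Big(\sum_j\|G_j\|^2\Big)^{1/2}.$$

A property holds *stably* at $x^*$ if there is $\delta>0$ such that it holds for every system $\tilde G$ with $\|\tilde G-G\|<\delta$, at every $x\in C(\tilde G)$ with $|x-x^*|<\delta$. We also write

$$A=\nabla G(x^*)',\qquad H_\nu=\sum_j\nu_j\nabla^2G_j(x^*).$$

An *abnormal multiplier* is a nonzero $\nu\in D^*$ with $-A'\nu\in N_X(x^*)$.

The classical way to obtain stability is to exclude abnormal multipliers. For $X=\Re^n$, this is the Mangasarian-Fromovitz constraint qualification (MFCQ). It characterizes Lipschitz stability of the feasible set [Rob76] and nonemptiness and boundedness of the multiplier set at a local minimum [Gau77]. It is also the standard hypothesis for Lipschitz continuity of the optimal value [GaD82].

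We show that stable existence of multipliers requires less. Let $X=\Re^n$ and $s\le n$. Then the system stably admits Lagrange multipliers for all $C^1$ costs if and only if

$$\begin{gathered}\text{for every abnormal multiplier }\nu,\text{ the form }H_\nu\text{ has at least}\\ s-\operatorname{rank}A\ \text{ negative eigenvalues on }\ker A.\end{gathered} \tag{1.3}$$

The same condition is necessary and sufficient for stable admittance of an exact penalty for $C^2$ costs. In this setting, then, the two properties coincide once stability is required, and both are decided by the derivatives of $G$ at a single point. Condition (1.3) can hold where quasinormality, quasiregularity, and the error bound all fail.

Eigenvalue counts of this kind have a history in the theory of abnormal extremals.

- For equations, (1.3) is Agrachev's sufficient condition for local openness of a map ([AgS04], Th. 20.3).
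- Arutyunov [Aru98] derived Fritz John multipliers with a bound on the index of the Hessian, and the bound was sharpened at abnormal points in [AKP09]. We therefore do not claim as new the mere existence of multipliers for $C^2$ costs under (1.3).
- Agrachev and Lee [AgL09] used a large index to obtain Lipschitz continuity of certain optimal control costs.

In related work, Gfrerer [Gfr11] gave second order conditions for the error bound, and [HHT25] examines the classical constraint qualifications in generic parametric families. To our knowledge, the converse statements below, the exact penalty results, the characterization of Lipschitz optimal values, and the treatment of an arbitrary closed $X$ are new.

In Section 2 we add second order information to the enhanced Fritz John conditions of [BeO02]. In Section 3 we define index-normality for an arbitrary closed $X$, and reduce it to an eigenvalue count for the usual sets $X$. Section 4 contains the main equivalence theorem. Section 5 treats the optimal value when $X$ is compact. The necessity of index-normality for stable multipliers requires a bound on $s$, and in Section 6 we find the exact condition without this bound when $X$ is polyhedral. Section 7 gives examples.

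## 2. SECOND ORDER ENHANCED FRITZ JOHN CONDITIONS

We need to record the curvature of $X$ along a subspace. The following construction is a variant of the limiting subjets of Ioffe and Penot [IoP97].

**Definition 1:** Let $z$ be a vector, $S$ a symmetric matrix, and $L$ a subspace of $\Re^n$. We call $(z,S,L)$ a *supporting triple* at $x\in X$ if there is $M\ge0$ such that

$$z'e+\tfrac12e'Se\le M\operatorname{dist}(e,L)^2\quad\text{for all sufficiently small } e\text{ with }x+e\in X. \tag{2.1}$$

Note that (2.1) implies $z\in T_X(x)^*$. Subspaces are said to converge if their orthogonal projection matrices converge. Every sequence of subspaces has a convergent subsequence, along which the dimension is eventually that of the limit.

**Definition 2:** A unit vector $\nu\in D^*$ is an *obstruction* at $x^*$ if there exist points $x^k\to x^*$ in $X$, supporting triples $(z^k,S^k,L^k)$ at $x^k$, and a subspace $L$ such that:

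(i) $z^k\to-A'\nu$, $\ S^k\to-H_\nu$, and $L^k\to L$.

(ii) $\dim L\ge n-s+1$ and $AL\subset\operatorname{span}\{\nu\}$.

We say that these points and triples *realize* $\nu$.

Every obstruction is an abnormal multiplier. Obstructions arise from infeasible minima of penalty functions, as the next lemma shows.

**Lemma 1:** Let $\|G^k-G\|\to0$, $\|\psi^k\|\to0$, and $x^k\to x^*$. Assume that $x^k$ is a local minimum of $P_{G^k}+\psi^k$ over $X$, and that $P_{G^k}(x^k)>0$. Then along a subsequence, the vectors

$$\nu^k=(G^k)^+(x^k)/P_{G^k}(x^k)$$

converge to an obstruction that is realized at the points $x^k$.

**Proof:** Fix $k$. Let $t=P_{G^k}(x^k)$, let $\Pi^k$ be the orthogonal projection onto $(\nu^k)^\perp$, and let $\Delta=G^k(x^k+e)-G^k(x^k)$. Since $G^k(x^k)-t\nu^k\in D$, we have for $|\Delta|\le t/2$,

$$P_{G^k}(x^k+e)\le|t\nu^k+\Delta|\le t+(\nu^k)'\Delta+\frac{|\Pi^k\Delta|^2}{t}. \tag{2.2}$$

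The second inequality uses $\sqrt{a^2+b^2}\le a+b^2/(2a)$ with $a=t+(\nu^k)'\Delta\ge t/2$.

Let $L^k$ be the null space of $\Pi^k\nabla G^k(x^k)'$. Since $\Pi^k$ has rank $s-1$, we have $\dim L^k\ge n-s+1$. The last term of (2.2) is at most $M\operatorname{dist}(e,L^k)^2+O(|e|^4)$, with constants that depend on $k$. Put $\phi=(\nu^k)'G^k+\psi^k$. Local optimality of $x^k$ and Eq. (2.2) give

$$0\le\phi(x^k+e)-\phi(x^k)+M\operatorname{dist}(e,L^k)^2+O(|e|^4)$$

for small $e$ with $x^k+e\in X$. By Taylor's theorem, the subspace $L^k$ together with

$$z^k=-\nabla\phi(x^k),\qquad S^k=-\nabla^2\phi(x^k)-I/k$$

forms a supporting triple at $x^k$.

Now pass to a subsequence with $\nu^k\to\nu$ and $L^k\to L$. Condition (i) follows from $\|G^k-G\|\to0$ and $\|\psi^k\|\to0$. Condition (ii) follows by taking limits in the definition of $L^k$. **Q.E.D.**

**Proposition 1:** Let $x^*$ be a strict local minimum of a $C^2$ function $f$ over $C(G)$. Then at least one of the following holds:

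(a) For some $c>0$, $x^*$ is a local minimum of $f+cP_G$ over $X$.

(b) There exist an obstruction $\nu$ and infeasible points $x^k\to x^*$ in $X$ such that

$$f(x^k)<f(x^*),\qquad G^+(x^k)/P_G(x^k)\to\nu. \tag{2.3}$$

**Proof:** Choose a closed ball $B_0$ centered at $x^*$ in which $x^*$ is the unique constrained minimum. Let $x^k$ minimize $f+kP_G$ over $X\cap B_0$. If (a) fails, then $f(x^k)+kP_G(x^k)<f(x^*)$ for all $k$. Hence $x^k$ is infeasible and $P_G(x^k)\to0$. Every limit point of $\{x^k\}$ is feasible with cost at most $f(x^*)$, so $x^k\to x^*$. Apply Lemma 1 with $G^k=G$ and $\psi^k=f/k$. **Q.E.D.**

Equation (2.3) implies the complementary violation condition of [BeO02]. Thus an abnormal multiplier can prevent exactness for a $C^2$ cost only if it both violates quasinormality and satisfies the second order requirements of Definition 2.

## 3. INDEX-NORMALITY AND CONSTRAINT QUALIFICATIONS

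**Definition 3:** The feasible point $x^*$ is *index-normal* if there is no obstruction at $x^*$.

For a given $X$, this property depends only on the first and second derivatives of $G$ at $x^*$. It may be hard to check for a general closed set, but it is explicit for sets of the following type.

We say that $X$ is a *cylinder* at $x$, with *axis* $T$ and *section* $K$, if $X$ coincides near $x$ with $x+T+K$. Here $T$ is a subspace, $K\subset T^\perp$ is a closed convex set containing $0$, and $T_K(0)$ contains no line. For example, $\Re^n$ is a cylinder with axis $\Re^n$. A polyhedron is a cylinder at each of its points, with axis parallel to the smallest face containing the point.

Given $T$ and $\nu$, consider subspaces $L_0$ that satisfy

$$L_0\subset T\cap\ker A,\qquad \dim L_0\ge\dim T-s+1,\qquad d'H_\nu d\ge0\quad\forall\,d\in L_0. \tag{3.1}$$

**Lemma 2:** Let $x^k\to x^*$ in $X$, let $T$ be a subspace, and let $\nu\in D^*$ be a unit vector.

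(a) Suppose that $\nu$ is an obstruction realized at the points $x^k$, and that $X$ contains a neighborhood of $x^k$ in $x^k+T$ for each $k$. Then $A'\nu\perp T$, and some $L_0$ satisfies (3.1).

(b) Suppose that $X$ is a cylinder at each $x^k$, with the same axis $T$ and section $K$. Suppose also that $-A'\nu\in N_X(x^k)$ and that $L_0$ satisfies (3.1). Then $\nu$ is an obstruction, realized along a subsequence of $\{x^k\}$ by triples with $L^k\supset L_0$.

**Proof:** (a) By (2.1), $z^k\perp T$ and $S^k$ is negative semidefinite on $L^k\cap T$. For large $k$, this subspace has dimension at least $\dim T-s+1$. Let $L_0$ be a subsequential limit of $L^k\cap T$. Then $A'\nu\perp T$, and $H_\nu$ is positive semidefinite on $L_0$. For $d\in L_0$, the vector $Ad$ is both a multiple of $\nu$ and orthogonal to $\nu$, so it is zero.

(b) The map $W=(I-\nu\nu')A$ takes values in $\nu^\perp$ and vanishes on $L_0$. Since $\dim(T\cap L_0^\perp)\le s-1=\dim\nu^\perp$, an arbitrarily small change makes it injective on $T\cap L_0^\perp$. Thus there are linear maps $W^k:\Re^n\to\nu^\perp$ with $W^k\to W$ and $T\cap\ker W^k=L_0$.

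Since $T_K(0)$ contains no line, there is $z_0\in T^\perp$ with $z_0'w\le-|w|$ for all $w\in K$. Define

$$z^k=-A'\nu+z_0/k,\qquad S^k=-H_\nu-I/k,\qquad L^k=\ker W^k.$$

Fix $k$. The matrix $-S^k$ is positive definite on $T\cap\ker W^k$. Hence for $M$ large, the quadratic form

$$R(e)=-\tfrac12e'S^ke+M|W^ke|^2$$

is nonnegative on $T$. For $e=d+w$ with $d\in T$ and $w\in K$, it follows that $R(e)\ge-\beta|w||e|$ for some constant $\beta$. On the other hand, $(z^k)'e\le-|w|/k$. Therefore $(z^k)'e\le R(e)$ when $e$ is small.

Since $|W^ke|$ is bounded by a multiple of $\operatorname{dist}(e,L^k)$, this shows that $(z^k,S^k,L^k)$ is a supporting triple at $x^k$. Any subsequential limit $L$ of $L^k$ lies in $\ker W$ and has dimension at least $n-s+1$, as Definition 2 requires. **Q.E.D.**

**Proposition 2:** Let $X$ be a cylinder at $x^*$ with axis $T$, and put

$$Z=T\cap\ker A,\qquad q=s-\dim(AT).$$

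Then $x^*$ is index-normal if and only if, for every abnormal multiplier $\nu$, the form $H_\nu$ has at least $q$ negative eigenvalues on $Z$. In particular, for $X=\Re^n$ index-normality is condition (1.3).

**Proof:** Apply Lemma 2, taking $x^k=x^*$ in part (b). It shows that a unit abnormal multiplier $\nu$ is an obstruction exactly when some $L_0$ satisfies (3.1). Suppose $H_\nu$ has $i$ negative eigenvalues on $Z$. The largest dimension of a subspace of $Z$ on which it is positive semidefinite is then $\dim Z-i$. Since $\dim Z=\dim T-s+q$, condition (3.1) can be met exactly when $i\le q-1$. **Q.E.D.**

## 4. INDEX-NORMALITY AND STABLE ADMITTANCE OF AN EXACT PENALTY

Call a point $x\in C(\tilde G)$ *persistent* if each neighborhood of $x$ meets $C(\tilde G+u)$ for all sufficiently small constant vectors $u\in\Re^s$. The following is our main result.

**Proposition 3:** Let $X$ be any closed set and let $x^*\in C(G)$. The following are equivalent:

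(a) $x^*$ is index-normal.

(b) There exist $c,\delta>0$ such that, whenever $\|\tilde G-G\|<\delta$, the set $C(\tilde G)\cap B$ is nonempty and

$$\min_{y\in C(\tilde G)\cap B}f(y)\le f(x)+c\,\|f\|\,P_{\tilde G}(x) \tag{4.1}$$

for all $C^2$ functions $f$ and all $x\in X$ with $|x-x^*|<\delta$.

(c) Persistence holds stably at $x^*$.

These conditions imply:

(d) Admittance of an exact penalty for $C^2$ costs holds stably at $x^*$.

(e) Existence of R-multipliers at local minima of $C^2$ costs holds stably at $x^*$.

All five conditions are equivalent provided that

$$s+\dim\operatorname{span}N_X(x)\le n\quad\text{for all }x\in X\text{ near }x^*. \tag{4.2}$$

The proof uses two lemmas. The first produces infeasible minima when (b) fails.

**Lemma 3:** If (b) fails, there are sequences $G^k,\psi^k,x^k$ that satisfy the hypotheses of Lemma 1. If (b) fails even when restricted to $\tilde G=G$, we may take $G^k=G$.

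**Proof:** Interpret the minimum over an empty set as $+\infty$. We use the failure of (b) with $c=k$ and with $\delta$ sufficiently small, depending on $k$. This gives $G^k\to G$, points $y^k\to x^*$ in $X\cap B$, and functions $f^k$ with $\|f^k\|=1$, such that $kP_{G^k}(y^k)\le1$ and

$$f^k(y^k)+kP_{G^k}(y^k)<\min_{C(G^k)\cap B}f^k. \tag{4.3}$$

Let $x^k$ minimize

$$f^k(x)+\sqrt k\,|x-y^k|^2+kP_{G^k}(x)$$

over $X\cap B$. The minimum value is at most the left side of (4.3), so $x^k\notin C(G^k)$. The same comparison gives $\sqrt k\,|x^k-y^k|^2\le3$. Thus $x^k\to x^*$, and $x^k$ is eventually interior to $B$. It remains to take

$$\psi^k(x)=\frac1k\Big(f^k(x)+\sqrt k\,|x-y^k|^2\Big),$$

which satisfies $\|\psi^k\|\to0$. **Q.E.D.**

The second lemma is the key to the converse statements. It uses $s-1$ combinations of the constraints to confine the feasible set to the directions of $L^k$. The remaining combination then isolates a point.

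**Lemma 4:** Let the obstruction $\nu$ be realized by $x^k$ and $(z^k,S^k,L^k)$. For large $k$ there are systems $G^k$ such that:

(i) $G^k-G$ is a polynomial map of degree at most two, whose coefficients tend to $0$.

(ii) $G^k(x^k)=0$, and $x^k$ is an isolated point of $C(G^k)$ that is not persistent.

(iii) $\nabla G^k(x^k)'d=0$ for every $d\in L^k$ orthogonal to $z^k$.

**Proof:** Choose unit vectors $\nu^k\to\nu$ whose last $r$ components are strictly positive. Let $\Pi^k$ and $E^k$ be the orthogonal projections onto $(\nu^k)^\perp$ and $(L^k)^\perp$, respectively. Since $AL\subset\operatorname{span}\{\nu\}$, we have $\Pi^kAE^k\to(I-\nu\nu')A$.

For large $k$ we have $\dim(L^k)^\perp\le s-1$. A small change of $\Pi^kAE^k$ therefore gives linear maps

$$W^k:\Re^n\to(\nu^k)^\perp,\qquad\ker W^k=L^k,\qquad W^k\to(I-\nu\nu')A.$$

Define

$$A^k=W^k-\nu^k(z^k)',\qquad H_j^k=\nabla^2G_j(x^*)+\nu_j^k\big(I/k-S^k-H_{\nu^k}\big).$$

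Then $A^k\to A$ and $H^k_j\to\nabla^2G_j(x^*)$. Moreover,

$$(A^k)'\nu^k=-z^k,\qquad \Pi^kA^k=W^k,\qquad\sum_j\nu_j^kH_j^k=I/k-S^k. \tag{4.4}$$

Obtain $G^k$ by adding to $G$ the polynomial of degree at most two that makes its value, Jacobian, and Hessians at $x^k$ equal to $0$, $A^k$, and $H_j^k$. Since $G(x^k)\to G(x^*)=0$, property (i) holds. Property (iii) follows from the formula for $A^k$.

To prove (ii), fix $k$ and suppose that

$$x^k+e\in X,\qquad t\ge0,\qquad w=G^k(x^k+e)+t\nu^k\in D. \tag{4.5}$$

We show that if $e$ is sufficiently small, then $e=0$ and $t=0$. By the choice of $\nu^k$, there is $\gamma>0$ such that $(\nu^k)'v\le-\gamma|v|$ for all $v\in D$. By Taylor's theorem and Eqs. (4.4) and (2.1), we have for small $e$,

$$(\nu^k)'G^k(x^k+e)\ge\frac{|e|^2}{4k}-M\operatorname{dist}(e,L^k)^2.$$

Combining these two inequalities gives

$$t+\gamma|w|+\frac{|e|^2}{4k}\le M\operatorname{dist}(e,L^k)^2. \tag{4.6}$$

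In particular, $|w|=O(|e|^2)$. We also have $\Pi^kw=W^ke+O(|e|^2)$ and $\ker W^k=L^k$, so $\operatorname{dist}(e,L^k)=O(|e|^2)$. The right side of (4.6) is therefore $O(|e|^4)$, with a constant independent of $t$. For small $e$, this forces $e=0$ and $t=0$.

The case $t=0$ of (4.5) shows that $x^k$ is isolated. The case $t>0$ shows that it is not persistent. **Q.E.D.**

**Proof of Proposition 3:** Lemmas 3 and 1 show that (a) implies (b).

Assume (b), with $\delta$ smaller than the radius of $B$. Let $\|\tilde G-G\|<\delta$, and let $\bar x\in C(\tilde G)$ satisfy $|\bar x-x^*|<\delta$. Apply (4.1) to the system $\tilde G+u$, the cost $f(y)=|y-\bar x|^2$, and the point $x=\bar x$. This gives

$$\operatorname{dist}\big(\bar x,C(\tilde G+u)\big)^2=O(|u|),$$

which proves (c).

Next, suppose that $\bar x$ minimizes $f$ over the points of $C(\tilde G)$ within distance $2\rho$ of $\bar x$. For $M$ large, $\bar x$ minimizes the $C^2$ function

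$$\hat f(x)=f(x)+M\big(\max\{0,|x-\bar x|^2-\rho^2\}\big)^3$$

over $C(\tilde G)\cap B$. Since $\hat f=f$ near $\bar x$, Eq. (4.1) yields $f(\bar x)\le f(x)+c\|\hat f\|P_{\tilde G}(x)$ for all $x\in X$ near $\bar x$. This proves (d). As noted in Section 1, (d) implies (e).

If (a) fails, then (c) fails by Lemma 4. Assume in addition that (4.2) holds, and take $G^k$ and $x^k$ from that lemma. For large $k$ we have

$$\dim L^k\ge n-s+1,\qquad\dim N_X(x^k)^\perp\ge s,$$

so these two subspaces contain a common vector $d\ne0$. Since $z^k\in N_X(x^k)$, Lemma 4(iii) gives $\nabla G^k(x^k)'d=0$. The linear cost $d'x$ has a local minimum at the isolated feasible point $x^k$. An R-multiplier $\lambda$ would satisfy $-(d+\nabla G^k(x^k)\lambda)\in N_X(x^k)$, and taking the inner product with $d$ would give $d=0$. Hence (e) fails, and so does (d). **Q.E.D.**

We note three consequences.

(1) The converse uses only quadratic perturbations and linear costs. Thus nothing is gained by restricting attention to smoother data. For polynomial constraints of a given degree bound of at least two, it suffices to perturb the coefficients.

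(2) Condition (c) is unaffected by a local $C^2$ change of variables, so the same is true of index-normality. Proposition 2 therefore applies, in suitable coordinates, to $C^2$ manifolds and to $C^2$-cone reducible sets. The latter include the second order and positive semidefinite cones (see [BoS00], Section 3.4.4, for cone reducibility).

(3) MFCQ reappears if perturbations are required to be small only in the $C^1$ norm. Let $X=\Re^n$ and $s\le n$, and let $\nu$ be a unit abnormal multiplier. Add to $G$ the term $M|x-x^*|^2\chi((x-x^*)/\rho)\,\nu$, where $\chi$ is smooth, compactly supported, and equal to $1$ near $0$. For $M$ large, this makes $H_\nu$ positive definite. The $C^1$ norm of the added term tends to $0$ with $\rho$. By Props. 2 and 3, a further arbitrarily small perturbation destroys the multipliers.

## 5. STABILITY OF THE OPTIMAL VALUE

In this section $X$ is compact, no constraints are discarded, and the norms are taken over a ball containing $X$ in its interior. Let $p(f,G)$ be the optimal value of problem (1.1), which is $+\infty$ if $C(G)$ is empty.

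**Proposition 4:** Let $X$ be compact and let $C(G)$ be nonempty. The following are equivalent:

(a) Every point of $C(G)$ is index-normal.

(b) There is $\delta>0$ such that all feasible points of all systems $\tilde G$ with $\|\tilde G-G\|<\delta$ are persistent.

(c) For all $\tilde G$ in some neighborhood of $G$ and all $C^2$ costs $f$, the function $u\mapsto p(f,\tilde G+u)$ is continuous at $0$.

(d) There is $c>0$ such that, for all $G^1,G^2$ in some neighborhood of $G$ and all $C^2$ costs $f$, the optimal values are finite and

$$|p(f,G^1)-p(f,G^2)|\le c\,\|f\|\max_{x\in X}|G^1(x)-G^2(x)|.$$

Furthermore, let $\delta$ be as in (b). If $\|\tilde G-G\|\le\delta/4$ and $\gamma>8\|f\|/\delta$, then $f+\gamma P_{\tilde G}$ has the same global minima over $X$ as $f$ has over $C(\tilde G)$. In (d), one may take $c=8/\delta$.

**Proof:** By compactness, the feasible points of systems close to $G$ lie close to $C(G)$. Hence (a) implies (b), by Prop. 3 and a finite covering of $C(G)$. Lemma 4 gives the converse.

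Assume (b), and let $\tilde G$ and $\gamma$ be as in the last assertion. Let $\bar x$ minimize $f+\gamma P_{\tilde G}$ over $X$, and suppose that $t=P_{\tilde G}(\bar x)>0$. Comparison with a point of $C(G)$ gives $\gamma t\le2\|f\|+\gamma\delta/4$, so $t<\delta/2$. Define

$$\nu=\frac{\tilde G^+(\bar x)}{t},\qquad\phi(x)=\frac{f(x)-f(\bar x)}{\gamma}-t,\qquad\hat G=\tilde G+\phi\,\nu.$$

Then $\|\phi\|<3\delta/4$, so $\|\hat G-G\|<\delta$. Also $\bar x\in C(\hat G)$.

By persistence, for small $\tau>0$ there is $x\in C(\hat G+\tau\nu)$ so close to $\bar x$ that $\phi(x)+\tau<0$. For this point, $P_{\tilde G}(x)\le-\phi(x)-\tau$, or equivalently

$$f(x)+\gamma P_{\tilde G}(x)\le f(\bar x)+\gamma t-\gamma\tau.$$

This contradicts the choice of $\bar x$. Thus every minimum of the penalty function is feasible, and the two sets of minima coincide.

Now let $G^1$ and $G^2$ be within $\delta/4$ of $G$, and let $y$ minimize $f$ over $C(G^2)$. Then

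$$p(f,G^1)\le f(y)+\gamma P_{G^1}(y)\le p(f,G^2)+\gamma\max_X|G^1-G^2|.$$

Exchange $G^1$ and $G^2$, and let $\gamma$ decrease to $8\|f\|/\delta$. This proves (d).

Clearly (d) implies (c). Finally, (c) applied to the costs $|x-\bar x|^2$ with $\bar x\in C(\tilde G)$ gives (b). **Q.E.D.**

Thus continuity of the optimal values throughout a neighborhood already forces Lipschitz continuity. The penalty parameter is bounded in terms of the reciprocal of the distance to the ill-posed systems, in the spirit of Renegar's estimates for linear programs [Ren94]. The rank-one perturbation $\phi\,\nu$ is analogous to those used for the radius of metric regularity in [DLR03].

## 6. POLYHEDRAL SETS AND ARBITRARILY MANY CONSTRAINTS

When (4.2) fails, a feasible point can be isolated and still have multipliers for every cost. Stable existence of multipliers may then be weaker than index-normality. We now determine the exact condition when $X$ is a polyhedron, including the case $X=\Re^n$. The proof relies on the complementary violation idea of [BeO02].

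For a face $F$ of $X$, let $T_F$ be the subspace parallel to $F$. Let $N_F$ be the normal cone of $X$ at the relative interior points of $F$, and note that $N_F\perp T_F$. For a set $J$ of constraint indices, $G_J$ and $A_J$ denote the corresponding components and rows.

**Definition 4:** The point $x^*$ is *weakly index-normal* if there is no quadruple $(F,J,\nu,L_0)$ such that:

(i) $F$ is a face of $X$ containing $x^*$, and $J$ is a set of active constraints containing all the equalities.

(ii) $\nu\in D^*$ is a unit vector that vanishes outside $J$, and $-A'\nu\in N_F$.

(iii) $L_0$ is a *nonzero* subspace of $T_F\cap\ker A_J$, with $\dim L_0\ge\dim F-|J|+1$, on which $H_\nu$ is positive semidefinite.

**Proposition 5:** Let $X$ be a polyhedron. The following are equivalent:

(a) $x^*$ is weakly index-normal.

(b) Admittance of an exact penalty for $C^2$ costs holds stably at $x^*$.

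(c) Existence of Lagrange multipliers at local minima of $C^1$ costs holds stably at $x^*$.

(d) Existence of Lagrange multipliers at local minima of linear costs holds stably at $x^*$.

**Proof:** Each of (b) and (c) implies (d).

Suppose that (a) fails for a quadruple $(F,J,\nu,L_0)$. Choose $x^k\to x^*$ in the relative interior of $F$. At these points $X$ is a cylinder with axis $T_F$ and a common section. Apply Lemmas 2(b) and 4 to the subsystem $G_J$, and replace each remaining inequality function $g_j$ by $g_j-g_j(x^k)-1/k$. We obtain systems tending to $G$ for which $x^k$ is an isolated feasible point with active set $J$. Both $N_X(x^k)$ and the active gradients are orthogonal to $L_0$. For nonzero $d\in L_0$, the cost $d'x$ therefore has no multiplier at $x^k$, and (d) fails.

Now assume (a). Weak index-normality then holds stably. Otherwise, there would be quadruples for systems $G^k\to G$ at feasible points $x^k\to x^*$. Along a subsequence, $F$ and $J$ would be constant and the vectors and subspaces would converge, giving a quadruple at $x^*$. It is therefore enough to prove the properties in (b) and (c) for the system $G$ at the point $x^*$.

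We first show that (4.1) holds for $\tilde G=G$, with suitable $c$ and $\delta$. If not, Lemma 3 gives infeasible local minima $x^k\to x^*$ of $P_G+\psi^k$ over $X$, with $\|\psi^k\|\to0$. Let $J$ consist of the equalities and of the inequalities with $g_j(x^k)\ge0$. After passing to a subsequence, $J$ is independent of $k$, and all $x^k$ lie in the relative interior of one face $F$. This face contains $x^*$.

Near $x^k$ we have $P_G=P_{G_J}$. Lemma 1, applied to $G_J$, gives an obstruction $\nu=\lim\nu^k$ for this subsystem, which we extend by zeros. It satisfies $-A'\nu\in N_F$. We distinguish two cases.

If $|J|\le\dim F$, Lemma 2(a) gives a subspace $L_0$ of dimension at least $\dim F-|J|+1\ge1$. This contradicts (a).

If $|J|>\dim F$, let $\rho_k=|x^k-x^*|$, and pass to a subsequence along which $(x^k-x^*)/\rho_k$ converges to a unit vector $d\in T_F$. By the choice of $J$, we have $G_J(x^k)=t_k\nu^k$ with $t_k=P_G(x^k)$. Hence

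$$\frac{t_k}{\rho_k}=\frac{(\nu^k)'G_J(x^k)}{\rho_k}\to\nu'Ad=0,\qquad A_Jd=\lim_{k\to\infty}\frac{t_k\nu^k}{\rho_k}=0.$$

Moreover, $\nu'G(x^k)>0$ for large $k$, while $\nu'A(x^k-x^*)=0$. Taylor's theorem gives $d'H_\nu d\ge0$. Thus $L_0=\operatorname{span}\{d\}$ contradicts (a).

This proves (4.1) for $\tilde G=G$. Admittance of an exact penalty for $C^2$ costs follows as in the proof of Prop. 3.

Finally, let a $C^1$ function $f$ have a local minimum over $C(G)$ at $x^*$, and put $v=\nabla f(x^*)$. Take any $d\in T_X(x^*)$ with $Ad\in D$. For small $t>0$, we have $x^*+td\in X$ and $P_G(x^*+td)=O(t^2)$. Fix $\eta>0$ and consider the quadratic cost

$$\phi_t(y)=t\,v'(y-x^*)+\eta|y-x^*|^2.$$

It can be negative only where $|y-x^*|\le t|v|/\eta$. At feasible points of this region, local optimality of $x^*$ gives $v'(y-x^*)\ge-o(t)$. Hence $\phi_t\ge-o(t^2)$ on $C(G)$.

The norm $\|\phi_t\|$ is bounded by a constant times $t+\eta$. Applying (4.1) to $\phi_t$ at $x^*+td$, we obtain

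$$-o(t^2)\le t^2v'd+\eta t^2|d|^2+\beta(t+\eta)t^2,$$

where $\beta$ is independent of $t$ and $\eta$. Divide by $t^2$, let $t\to0$, and then let $\eta\to0$. The result is $v'd\ge0$. Since $T_X(x^*)$ and $D$ are polyhedral, Farkas' Lemma yields a Lagrange multiplier. **Q.E.D.**

For $X=\Re^n$ and $s\le n$, Props. 2, 3, and 5 together prove the assertions made about condition (1.3) in Section 1. We do not have a characterization of stable multipliers when (4.2) fails and $X$ is not polyhedral.

## 7. EXAMPLES AND COUNTEREXAMPLES

### Example 1

Index-normality does not imply the error bound. Let $X=\Re^2$, $h(x)=x_1x_2$, and $x^*=0$. Here $q=1$, and both $\nabla^2h$ and $-\nabla^2h$ have a negative eigenvalue, so $x^*$ is index-normal. The points $(t,t)$ show that quasinormality and the error bound fail. Quasiregularity also fails, since the tangent cone is the union of the axes while the linearized cone is $\Re^2$.

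The set $\{x\mid x_1x_2=u\}$ lies at distance $\sqrt{2|u|}$ from the origin, so the feasible set does not move in a Lipschitz manner. Nevertheless, if $X$ is replaced by the unit disk, Prop. 4 shows that the optimal value of every $C^2$ cost is Lipschitz in $u$ near $0$.

The example also shows two limits of the theory. First, exactness does not extend to $C^1$ costs. The function

$$f(x)=|x|^2-x_1^2x_2^2|x|^{-5/2},\qquad f(0)=0,$$

is $C^1$ and has a strict constrained minimum at $0$. Yet for every $c$, the function $f+c|h|$ is negative at $(t,t)$ for small $t>0$.

Second, the uniformity in (4.1) concerns minima over a fixed ball. For $u>0$, the cost $x_1+x_2$ has a local minimum on $\{x\mid x_1x_2=u\}$ at $(\sqrt u,\sqrt u)$. Its multiplier $-1/\sqrt u$ is unbounded as $u\to0$.

### Example 2

One direction of negative curvature is not enough when $q>1$. Let $X=\Re^3$, $h_1(x)=x_1x_2$, and $h_2(x)=x_1x_3$. The feasible set contains the three axes, so every $C^1$ cost with a local minimum at $0$ has zero gradient there, and multipliers exist. However, each $H_\nu$ with $\nu\ne0$ has exactly one negative eigenvalue, while $q=2$.

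Accordingly, for $\epsilon>0$ the origin is an isolated solution of

$$x_1x_2+\epsilon|x|^2=0,\qquad x_1(x_3+\epsilon)=0,$$

and the cost $x_2$ has no multiplier there.

### Example 3

Assumption (4.2) cannot be dropped from Prop. 3. In $\Re^2$, consider

$$x_1\le0,\qquad x_2\le0,\qquad-x_1-x_2\le0.$$

The abnormal multipliers at $0$ are the positive multiples of $(1,1,1)$, and $\ker A=\{0\}$. Hence the origin is weakly index-normal, and multipliers exist stably. But the origin is not persistent, so it is not index-normal.

### Example 4

Consider the factorized form of a semidefinite program,

$$\operatorname{tr}(Y'Q_iY)=b_i,\qquad i=1,\ldots,m,$$

where the variable $Y$ is a matrix with $p$ columns. Assume that the symmetric matrices $Q_i$ are linearly independent, and that $\operatorname{tr}(Q_iW)=b_i$ for all $i$ and some positive definite $W$. We claim that if $p\ge m$, every feasible $Y$ is index-normal.

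An abnormal multiplier $\nu$ gives a nonzero matrix $Q=\sum_i\nu_iQ_i$ with $QY=0$. Then

$$\operatorname{tr}(QW)=\nu'b=\operatorname{tr}(Y'QY)=0,$$

so $Q$ has an eigenvector $v$ with a negative eigenvalue. The form $H_\nu$ is negative definite on the $p$-dimensional space $\{va'\mid a\in\Re^p\}$. This space has a nonzero vector in common with every subspace of codimension at most $m-1$. Hence (3.1) cannot hold, which proves the claim.

Thus multipliers and exact penalties for $C^2$ costs exist stably, with no assumption on the constraint gradients. These gradients may well be dependent. An instance is given by $Q_1=I$, $Q_2=\operatorname{diag}(0,1,-1)$, and $b=(1,0)$, at any feasible $Y$ whose last two rows vanish.

### Example 5

Index-normality can be explicit for a nonregular set. Let $X$ consist of the vectors with at most $p$ nonzero coordinates. Then $x^*$ is index-normal if and only if the test of Prop. 2 is passed with $X$ replaced by each $p$-dimensional coordinate subspace $T$ containing $x^*$.

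Indeed, a sequence realizing an obstruction has a subsequence in one such $T$, and Lemma 2(a) applies. Conversely, if the test fails for $T$, apply Lemma 2(b) with $K=\{0\}$ at points of $T$ that tend to $x^*$ and have exactly $p$ nonzero coordinates.
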